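\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf Minimax Estimation of Adhesion Probabilities over Kinetic Schemes and Application to Calibration with Binary Responses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Calibration of a cell adhesion simulator requires an estimate of the physical adhesion probability, which is usually assumed to be smooth. We assume instead that the cell follows some finite Markov kinetic scheme with at most $r$ bond-free states, where $r\ge2$ is fixed, and that its initial law does not depend on the experimental setting. The number of bound states and all reaction rates are unrestricted. For $n$ independent binary responses at uniformly drawn settings, the minimax $L_2$ rate is exactly $n^{-1/3}$. If the scheme may vary arbitrarily from cell to cell, it is exactly $n^{-1/3}(\log n)^{1/6}$. The rates follow from the exact order of the metric entropy of the class of all finite-state Markov transition functions and of its convex hull. For a smooth, identifiable computer model whose probabilities can be evaluated, they yield estimators of the calibration parameters and of the squared discrepancy that are uniformly root-$n$ consistent.
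\end{abstract}

\section{Introduction}

A computer model of a physical system typically contains parameters that the experimenter cannot measure, and these are chosen by comparing the model with physical data. Since Kennedy and O'Hagan (2001), it has been standard to allow the model to be wrong and to treat the physical response as an unknown function. Tuo and Wu (2015) estimate this function in a reproducing kernel Hilbert space and project the estimate onto the computer model in $L_2$. Sung et al.\ (2020) carry the method over to binary responses by kernel logistic regression. They apply it to the adhesion frequency assay of Chesla et al.\ (1998), in which two cells are brought into contact and the response records whether they adhere.

The motivation for this paper is a gap between the science and the statistics of that application. The computer model is a small Markov chain, and one reason to distrust it is that the cell may pass through intermediate states that the chain omits. The natural assumption is therefore that the truth is \emph{some other Markov chain}. The statistical theory uses a smoothness assumption instead. Every finite chain does have a smooth response, but no bound on its derivatives holds across chains. Long sequences of proofreading steps act as timers, and they produce steep fronts and rapid oscillations. We therefore ask: \emph{how well can the adhesion probability be estimated if we know only that it comes from a kinetic scheme?} Sung et al.\ (2020) also note that their physical data lack the replications needed to capture cell-to-cell variability. We ask in addition what such variability costs.

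We answer both questions when the number of bond-free states is bounded, the initial law is independent of the setting, and the contacts are independent with uniformly drawn settings. Some restriction of the first kind is necessary. The answers rest on a fact about Markov chains in general. On a bounded interval, the functions $s\mapsto \Pr(X_s=j)$, taken over all finite chains, have $L_2$ metric entropy of order $\epsilon^{-1}$. Their convex hull has entropy of order $\epsilon^{-1}\sqrt{\log(1/\epsilon)}$.

Transition functions have long been studied through the theory of regenerative phenomena (Kingman, 1972), but we know of entropy results only for subclasses. The closest is that of Gao et al.\ (2010), who obtain polylogarithmic entropy for bounded completely monotone functions. These include the return probabilities of reversible chains. The recent study of rate heterogeneity by Zhang (2026) likewise concerns mixtures of exponential decays. When $j$ is absorbing the function is monotone, so that the entropy is of order $\epsilon^{-1}$ (Birman and Solomjak, 1967) and the data are current status data (Groeneboom and Wellner, 1992). General transition functions have no uniform bound on their variation, yet their entropy turns out to have the same order as in the monotone case. For the convex hull of a set of this size, the general theory gives only $\epsilon^{-2}$ up to logarithms (Carl et al., 1999).

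Section 2 formulates the assay and the kinetic schemes. Section 3 states the entropy and minimax theorems, and Section 4 presents the examples behind the lower bounds. Section 5 applies the results to calibration, and Section 6 discusses their limitations. The proofs are in the Appendices.

\section{Kinetic Schemes for Adhesion Frequency Assays}

\subsection{Physical Observations}

The control variable is $\x=(s,t)$, where $s$ is the contact time and $t$ is the preceding waiting time. It ranges over $\Omega=[s_0,s_1]\times[t_0,t_1]$, with $0\le s_0<s_1$ and $0<t_0<t_1$. We observe independent pairs $(\x_i,y_i)$, $i=1,\dots,n$, where $\x_i$ is uniform on $\Omega$, $y_i$ is binary, and
\begin{equation}\label{data}
\Pr(y_i=1\mid \x_i)=\eta(\x_i).
\end{equation}
The $L_2(\Omega)$ norm $\|\cdot\|$ is taken with respect to the uniform probability measure.

\subsection{Kinetic Mechanism}

A \emph{kinetic scheme} has a finite state space with a subset $U$ of bond-free states. The other states are called bound. The cell starts in $U$ with a law $\alpha$ that does not depend on $\x$. While waiting, it moves within $U$ according to a generator $G$. During contact, it moves in the whole state space according to a generator $A$. Adhesion occurs if the final state is bound, so
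\begin{equation}\label{scheme}
1-\eta(s,t)=\sum_{i,j\in U}(\alpha e^{tG})_i\,(e^{sA})_{ij}.
\end{equation}
For instance, take one receptor cluster that is either resting or upregulated, as in the simulator of Sung et al.\ (2020). Then $|U|=2$, however many bonds and proofreading steps of bound receptors are included.

Let $\mathcal K_r$ be the $L_2(\Omega)$ closure of the functions \eqref{scheme} with $|U|\le r$. If each observation uses a new cell whose scheme is drawn from an arbitrary distribution, then $\eta$ belongs to the closed convex hull $\mathcal M_r$ of $\mathcal K_r$. Taking closures changes neither entropies nor minimax risks, because the risk of a $[0,1]$-valued estimator is continuous in $\eta$.

\section{Metric Entropy and Minimax Rates}

Let $H(\epsilon,\mathcal F)$ be the logarithm of the least number of closed balls of radius $\epsilon$ that cover $\mathcal F$. Let $\mathcal Q\subset L_2[s_0,s_1]$ consist of all functions $s\mapsto\Pr(X_s=j)$, where $X$ is a time-homogeneous Markov chain in continuous time on a finite state space. The size of the space, the generator, the initial law and the state $j$ are all arbitrary. We write $\asymp$ for equality up to factors that depend only on $r$ and $\Omega$.

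\begin{theorem}\label{entropy}
Fix $r\ge2$. As $\epsilon\to0$,
\begin{itemize}
\item[(i)] $H(\epsilon,\mathcal Q)\asymp H(\epsilon,\mathcal K_r)\asymp\epsilon^{-1}$;
\item[(ii)] $H(\epsilon,\conv\mathcal Q)\asymp H(\epsilon,\mathcal M_r)\asymp\epsilon^{-1}\sqrt{\log(1/\epsilon)}$.
\end{itemize}
\end{theorem}

The proof is given in Appendices A--C. Smoothness in $L_2$ cannot explain the result. The closure of $\mathcal Q$ contains step functions, so the class has at most half a derivative, and a ball of that smoothness has entropy of order $\epsilon^{-2}$. The explanation is that a transition function has few large Fourier coefficients, and that their locations have a short description. For (ii) we need the description to be as short as possible, and we obtain it from the additive structure of these locations.

For $\mathcal F=\mathcal K_r$ put $\rho_n=n^{-1/3}$, and for $\mathcal F=\mathcal M_r$ put $\rho_n=n^{-1/3}(\log n)^{1/6}$. Let $\mathcal N_n\subset\mathcal F$ be a smallest $\rho_n$-net, and define
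\begin{equation}\label{ls}
\hat\eta_n=\arg\min_{f\in\mathcal N_n}\sum_{i=1}^n(y_i-f(\x_i))^2 .
\end{equation}
The following result is proved in Appendix D.

\begin{theorem}\label{minimax}
Fix $r\ge2$. Under \eqref{data}, as $n\to\infty$,
\[
\inf_{\hat\eta}\sup_{\eta\in\mathcal K_r}\E\|\hat\eta-\eta\|^2\asymp n^{-2/3},
\qquad
\inf_{\hat\eta}\sup_{\eta\in\mathcal M_r}\E\|\hat\eta-\eta\|^2\asymp n^{-2/3}(\log n)^{1/3},
\]
where the infima are over all estimators. Both rates are attained by \eqref{ls}.
\end{theorem}

Thus the whole adhesion surface of an unknown scheme can be estimated at the rate for a monotone curve in one variable. Cell-to-cell variability makes the problem strictly harder, but only by a fractional power of $\log n$.

\section{Analytical Examples}

\subsection{Examples with Two Bond-Free States}\label{two}

Let $T\ge0$ be a random variable, and let $\lambda\ge0$ and $a>0$. Consider a cell that is bound until time $T$. Afterwards it alternates between independent exponential free periods of rate $\lambda$ and bound periods of length $a$. Let $v(s)$ be the probability that it is free at time $s$. For $T=0$ this is a classical example of a regenerative phenomenon (Kingman, 1972).

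\begin{lemma}\label{examples}
The function $v$ lies in the closure of $\mathcal Q$, and $(s,t)\mapsto1-v(s)$ lies in $\mathcal K_2$.
\end{lemma}

The proof is in Appendix C. For $\lambda=0$, the function $v$ is an arbitrary distribution function. This case gives the lower bound in Theorem \ref{entropy}(i). For large $\lambda$ and nearly constant $T$, the function is a comb whose $m$th tooth has height of order $m^{-1/2}$, so its variation can be arbitrarily large. Mixtures of such combs give the logarithmic factor in Theorem \ref{entropy}(ii).

\subsection{Example with Many Bond-Free States}

Let $f:[0,\infty)\to[0,1]$ be continuous. Let the state record the number of ticks of a Poisson clock of rate $\lambda$, stopped after $\lceil\lambda^2\rceil$ ticks. At the $m$th tick, let the cell become bound with probability $f(m/\lambda)$ and free otherwise. By the law of large numbers, $\eta(s,t)\to f(s)$ for $s>0$ as $\lambda\to\infty$. Without a bound on $r$, therefore, every measurable $[0,1]$-valued function of $s$ is an $L_2$ limit of adhesion probabilities, and uniformly consistent estimation is impossible.

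\section{Calibration of Cell Adhesion Computer Experiments}

Let $p(\x,\theta)\in[0,1]$ be the adhesion probability of a computer model, where $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^q$. Assume that $p$ can be evaluated and that its derivatives in $\theta$ up to order three are bounded. Put $\Delta(\theta)=\|\eta-p(\cdot,\theta)\|^2$. For $c_0>0$, let $\mathcal M_r(c_0)$ consist of those $\eta\in\mathcal M_r$ for which $\Delta$ has a minimizer $\theta^*$ at distance at least $c_0$ from the boundary of $\Theta$, with
\[
\Delta(\theta)-\Delta(\theta^*)\ge c_0|\theta-\theta^*|^2\quad\text{for all }\theta\in\Theta .
\]
This is a uniform version of Assumptions A2 and A3 of Sung et al.\ (2020). Let $V$ be the Hessian of $\Delta$ at $\theta^*$.

We use a one-step correction with sample splitting, as in Schick (1986). Divide the observations into two halves. Let $\hat\eta^{(i)}$ be the estimator \eqref{ls} for $\mathcal M_r$, computed from the half that does not contain observation $i$. Let $\hat\theta_n$ minimize
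\[
\hat\Delta(\theta)=\frac1n\sum_{i=1}^n\Big[\|\hat\eta^{(i)}-p(\cdot,\theta)\|^2+2\big(y_i-\hat\eta^{(i)}(\x_i)\big)\big(\hat\eta^{(i)}(\x_i)-p(\x_i,\theta)\big)\Big].
\]

\begin{theorem}\label{calibration}
Let $e_i=y_i-\eta(\x_i)$. Under the above assumptions, uniformly over $\eta\in\mathcal M_r(c_0)$,
\begin{align*}
\hat\theta_n-\theta^*&=\frac2nV^{-1}\sum_{i=1}^ne_i\frac{\partial p}{\partial\theta}(\x_i,\theta^*)+O_p\big(n^{-5/6}(\log n)^{1/6}\big),\\
\hat\Delta(\hat\theta_n)-\Delta(\theta^*)&=\frac2n\sum_{i=1}^ne_i\big(\eta(\x_i)-p(\x_i,\theta^*)\big)+O_p\big(n^{-2/3}(\log n)^{1/3}\big).
\end{align*}
\end{theorem}

The proof is in Appendix D. The first expansion has the same leading term as Theorem 3.1 of Sung et al.\ (2020), and hence the same normal limit. It needs no bound on the smoothness of $\eta$ or $p$ in $\x$. The second concerns the square of the $L_2$ distance, which those authors report as a measure of fit. It gives a normal limit with variance $4\E[\eta(1-\eta)(\eta-p(\cdot,\theta^*))^2]$, and a confidence interval when this variance is positive. Its remainder is negligible because the rate in Theorem \ref{minimax} is faster than $n^{-1/4}$.

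\section{Summary and Concluding Remarks}

With a bounded number of bond-free states, the Markov structure of the adhesion mechanism can replace a smoothness assumption. It determines the minimax rate, with or without cell-to-cell variability, and it suffices for root-$n$ calibration under the conditions of Section 5.

Several questions remain. The estimator \eqref{ls} searches an exponentially large net, and we have no efficient algorithm that attains its rate. We have not determined the dependence on $r$, or the minimax rates for $r=1$. Our rates are worst-case rates, and a kernel method may do better for a particular scheme with a smooth response. Finally, we do not treat emulation error, or the steady state of one cell touched repeatedly at the same setting, for which $\alpha$ depends on $\x$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.}, 2, 295--317.

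Carl, B., Kyrezi, I., and Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. \emph{J. London Math. Soc.}, 60, 871--896.

Chebotarev, P. and Agaev, R. (2002). Forest matrices around the Laplacian matrix. \emph{Linear Algebra Appl.}, 356, 253--274.

Chesla, S. E., Selvaraj, P., and Zhu, C. (1998). Measuring two-dimensional receptor-ligand binding kinetics by micropipette. \emph{Biophys. J.}, 75, 1553--1572.

Dmitriev, N. and Dynkin, E. (1946). On characteristic roots of stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 10, 167--184.

Gao, F., Li, W. V., and Wellner, J. A. (2010). How many Laplace transforms of probability measures are there? \emph{Proc. Amer. Math. Soc.}, 138, 4331--4344.

Groeneboom, P. and Wellner, J. A. (1992). \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser.

Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.}, 8, 197--211.

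Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. \emph{J. R. Stat. Soc. B}, 63, 425--464.

Kingman, J. F. C. (1972). \emph{Regenerative Phenomena}. Wiley.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Nguyen, H. and Vu, V. (2011). Optimal inverse Littlewood--Offord theorems. \emph{Adv. Math.}, 226, 5298--5319.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

Ruzsa, I. Z. (1994). Generalized arithmetical progressions and sumsets. \emph{Acta Math. Hungar.}, 65, 379--388.

Sanders, T. (2012). On the Bogolyubov--Ruzsa lemma. \emph{Anal. PDE}, 5, 627--655.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.}, 14, 1139--1151.

Sung, C.-L., Hung, Y., Rittase, W., Zhu, C., and Wu, C. F. J. (2020). Calibration for computer experiments with binary responses and application to cell adhesion study. \emph{J. Amer. Statist. Assoc.}, 115, 1664--1674. arXiv:1806.01453.

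Tao, T. and Vu, V. (2006). \emph{Additive Combinatorics}. Cambridge University Press.

Tuo, R. and Wu, C. F. J. (2015). Efficient calibration for imperfect computer models. \emph{Ann. Statist.}, 43, 2331--2352.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1564--1599.

Zhang, K. (2026). How much rate heterogeneity can finite kinetic data hide? arXiv:2611.36950.
\par}

\appendix

\section{Fourier Analysis of Transition Functions}

Throughout, $C$ and $c$ are positive constants that never depend on the chain and may change from line to line. We rescale time so that $s_1=1$. The letter $\sigma$ denotes a real signed measure on $\mathbb R/\mathbb Z$ of total variation at most one, and $\hat\sigma(k)=\int e^{-2\pi ikx}\sigma(dx)$.

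Fix a chain and a state $j$, and let $u(s)=\Pr(X_s=j\mid X_0=j)$. Let $\mu$ be the exit rate of $j$ times the law on $(0,\infty]$ of the length of an excursion from $j$. Conditioning on the first excursion gives Kingman's formula
\[
\int_0^\infty e^{-zs}u(s)\,ds=\frac1{\Lambda(z)},\qquad \Lambda(z)=z+\int(1-e^{-zx})\,\mu(dx),\qquad \re z>0,
\]
where $e^{-z\infty}=0$. On $(0,\infty)$, $\Lambda$ is increasing and $\Lambda(z)\ge z$. Put $\psi(k)=\Lambda(1+2\pi ik)$ for $k\in\mathbb Z$, so that $\re\psi\ge1$.

For any initial law, $v(s)=\Pr(X_s=j)$ is the convolution of $u$ with a possibly defective first-passage law. The same is true of $v(\cdot+1)$. Writing $\int_0^1=\int_0^\infty-\int_1^\infty$, we obtain
\begin{equation}\label{fourier}
(\mathcal Tv)(k):=\int_0^1e^{-s}v(s)e^{-2\pi iks}\,ds=\frac{2\hat\sigma(k)}{\psi(k)}
\end{equation}
for some $\sigma$. The map $\mathcal T$ is linear and $\|v\|_{L_2[0,1]}\le e\|\mathcal Tv\|_{\ell_2}$. For the upper bounds it therefore suffices to cover $\mathcal{TQ}$ and its convex hull in $\ell_2$.

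Partition $\mathbb Z$ into $I_1=\{0\}$ and $I_K=\{k:K/2\le|k|<K\}$ for $K=2,4,8,\dots$. For $R>0$ define
\begin{equation}\label{hR}
w_R=\frac R{R+\psi},\qquad h_R=\re w_R\ge\frac{R^2}{(R+|\psi|)^2}.
\end{equation}

\begin{lemma}\label{spectral}
\begin{itemize}
\item[(i)] We have $w_R=\hat\nu_R$ for a subprobability measure $\nu_R$. For every integer $K\ge1$,
\[
\tfrac14\#\{|k|\le K:|\psi(k)|\le R\}\le\sum_{|k|\le K}h_R(k)\le\frac{CRK}{\Lambda(K)} .
\]
\item[(ii)] On $I_K$ we have $|\psi|\ge K^2/(2\Lambda(K))$.
\item[(iii)] For all $k,l$ we have $|\psi(k+l)|^{1/2}\le|\psi(k)|^{1/2}+|\psi(l)|^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Killing the chain at rate $R$ while it is in $j$ adds $R$ to $\Lambda$ and replaces $u$ by a function $u_R\le u$. Let $\nu_R$ be the image modulo one of $Re^{-s}u_R(s)\,ds$. Its transform is $w_R$ and its mass is $w_R(0)\le1$. For $a\ge0$, the strong Markov property at the first visit to $j$ after time $a$ gives
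\[
\int_a^{a+1/K}u\le\int_0^{1/K}u\le\frac e{\Lambda(K)}.
\]
Hence every arc of length $1/K$ has $\nu_R$-mass at most $CR/\Lambda(K)$. The Fej\'er kernel $\sum_{|k|<2K}(1-|k|/(2K))e^{2\pi ikx}$ is at most $CK/(1+K^2x^2)$ for $|x|\le1/2$. Its integral against $\nu_R$ is therefore at most $CRK/\Lambda(K)$. Since $h_R\ge0$, this proves the second inequality. The first follows from \eqref{hR}.

(ii) The case $K=1$ is immediate. Otherwise, by symmetry, take $k>0$ and put $\omega=2\pi k\in[\pi K,2\pi K)$. The imaginary part of $\psi(k)$ is $\omega+\int e^{-x}\sin(\omega x)\,\mu(dx)$, and the integrand is nonnegative for $x\le1/(2K)$. Moreover,
\[
\mu\{x>1/(2K)\}\le\frac{\Lambda(K)}{1-e^{-1/2}}\le3\Lambda(K),\qquad
\int e^{-2x}\sin^2(\omega x)\,\mu(dx)\le2\re\psi(k).
\]
The Cauchy--Schwarz inequality gives $\pi K\le|\psi(k)|+(6\Lambda(K)|\psi(k)|)^{1/2}$. If (ii) failed, the right side would be less than $K/2+\sqrt3K<\pi K$.

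(iii) Put $b_k(x)=1-e^{-2\pi ikx}$, so that $\psi(k)-\psi(0)=2\pi ik+\int b_ke^{-x}d\mu$. Since $b_{k+l}=b_k+b_l-b_kb_l$,
\[
\psi(k+l)=\psi(k)+(\psi(l)-\psi(0))-\int b_kb_l\,e^{-x}d\mu .
\]
Here $|\psi(l)-\psi(0)|\le|\psi(l)|$ because $\re\psi(l)\ge\psi(0)>0$. Since $|b_k|^2=2\re b_k$, the integral has modulus at most $2|\psi(k)\psi(l)|^{1/2}$.
\end{proof}

We next separate the levels of $|\psi|$. Let $\beta(y)=(1-|\log_2y|)_+$. On the disc $|w-1/2|\le1/2$, which contains all values of $w_R$, define $\chi(w)=\beta(|\zeta|)/\zeta$ with $\zeta=1/w-1$, and set $\chi(0)=\chi(1)=0$. This function vanishes near $0$ and $1$, so it is bounded and Lipschitz on the disc. Let $\mathcal A_K$ consist of all vectors
\begin{equation}\label{atom}
f=M^{-1/2}\,\hat\sigma\,\chi(w_R)\,1_{I_K},\qquad M=RK/\Lambda(K),
\end{equation}
as the chain, $j$, $R$ and $\sigma$ vary. On the support of $f$ we have $|\psi|\le2R$ and hence $h_R\ge1/9$. Lemma \ref{spectral}(i) then gives $\|f\|\le C$.

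Put $R_l=2^{l-1}K^2/\Lambda(K)$. By Lemma \ref{spectral}(ii), $\sum_{l\ge0}\beta(|\psi|/R_l)=1$ on $I_K$. Thus $1/\psi=\sum_lR_l^{-1}\chi(w_{R_l})$ there, and \eqref{fourier} becomes
\begin{equation}\label{decomp}
(\mathcal Tv)1_{I_K}=\sum_{l\ge0}(2^{3-l}/K)^{1/2}f_l,\qquad f_l\in\mathcal A_K .
\end{equation}

\section{Proof of the Upper Bounds in Theorem \ref{entropy}}

We regard complex vectors as real vectors of twice the length. The Gaussian width of a set is $\gw(\mathcal F)=\E\sup_{f\in\mathcal F}\langle g,f\rangle$, where $g$ is standard normal. We use three standard facts (Ledoux and Talagrand, 1991, Chapter 3).
\begin{itemize}
\item Gaussian comparison: a $C$-Lipschitz map increases the width by at most a constant factor.
\item Gaussian concentration: a union of $N$ subsets of the ball of radius $C$ about zero has width at most the largest of their widths plus $C\sqrt{2\log N}$.
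\item Sudakov's inequality: $H(\delta,\mathcal F)\le C\gw(\mathcal F)^2/\delta^2$.
\end{itemize}
Below, $\kappa$ may be either $1/3$ or $2/3$.

\subsection{Sampling}

By Bernstein's inequality, the supremum norm of a real trigonometric polynomial of degree $K$ is at most twice its maximum modulus over $8K$ equally spaced points. The separation theorem then shows that $(\hat\sigma(k))_{|k|\le K}$ is a convex combination of the $16K$ vectors
\[
\pm2\big(e^{-2\pi ikl/(8K)}\big)_{|k|\le K},\qquad l=1,\dots,8K .
\]
Following Maurey's method (Pisier, 1981), let $\bar Z_m$ be the average of $m$ independent draws from this combination. It has mean $\hat\sigma$. Its values lie in a set that does not depend on $\sigma$ and has at most $\min\{(16K)^m,\binom{16K+m}m\}$ elements.

For nonempty $E\subset\{-K,\dots,K\}$, define
\[
\mathcal C(E)=\{|E|^{-1/2}\hat\sigma1_E\},\qquad
\mathcal D(E)=\{|E|^{-1/2}\hat\sigma\chi(w_R)1_{E\cap I_K}\},
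\]
where again the chain, $j$, $R$ and $\sigma$ vary. Put $\mathcal D(\emptyset)=\{0\}$. The set $\mathcal D(E)$ is bounded by $C$ and is closed under multiplication by scalars in $[-1,1]$. By Lemma \ref{spectral}(i), it is a $C$-Lipschitz image of a subset of $\mathcal C(E)\times\mathcal C(E)$.

Replacing $\hat\sigma$ by $\bar Z_m$ changes an element of $\mathcal C(E)$ by at most $4/m$ in mean square. Also,
\[
\log\binom{N+m}m\le\min(N,m)\log\frac{e(N+m)}{\min(N,m)}\le CN^\kappa m^{1-\kappa}.
\]
Finally, $\mathcal C(E)$ lies in the convex hull of $16K$ vectors of norm two. Taking $m$ of order $\gamma^{-2}$, and noting that the entropy vanishes for large $\gamma$, we obtain for all $\gamma>0$
\begin{equation}\label{DE}
H(\gamma,\mathcal D(E))\le CK^\kappa\gamma^{-2(1-\kappa)},\qquad \gw(\mathcal D(E))\le C\sqrt{\log2K}.
\end{equation}

\begin{lemma}\label{atoms}
For all $\gamma>0$, $H(\gamma,\mathcal A_K)\le CK^\kappa\gamma^{-2(1-\kappa)}$.
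\end{lemma}

\begin{proof}
Take $f$ as in \eqref{atom}, and apply the sampling to $\nu_R$ with $m=\lceil C\log2K\rceil$. By Hoeffding's inequality and a union bound, some realization satisfies $|\re\bar Z_m(k)-h_R(k)|\le1/36$ for all $|k|\le K$. The set $E=\{\re\bar Z_m\ge1/12\}$ contains the support of $f$, and $h_R\ge1/18$ on $E$. Hence $|E|\le CM$ and $f\in C\mathcal D(E)$.

There are at most $\exp(C\log^22K)$ possible sets $E$. Since $\log^22K\le CK^{1/3}$, \eqref{DE} proves the lemma for bounded $\gamma$. For larger $\gamma$ the entropy is zero.
\end{proof}

\subsection{Additive structure of the large frequencies}

The sets $E$ just constructed would bound the width of $\mathcal A_K$ by $C\log2K$. The next lemma improves this bound. The use of sums of level sets goes back to Hal\'asz (1977), and the passage from polynomial growth to progressions follows inverse Littlewood--Offord theory (Nguyen and Vu, 2011).

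Write $D^{(m)}$ for the $m$-fold sumset of $D$. Suppose that $D=-D\subset\mathbb Z$ is finite and nonempty, and that $|D+D|\le16|D|$. Pl\"unnecke's inequality states that $|D^{(m)}|\le16^m|D|$ (Tao and Vu, 2006, Chapter 6). The Bogolyubov--Ruzsa lemma (Ruzsa, 1994; Sanders, 2012, Theorem 1.1) states that $D^{(4)}$ contains a progression
\begin{equation}\label{gap}
P=\Big\{\sum_{l=1}^dn_lg_l:n_l\in\mathbb Z,\ |n_l|\le N_l\Big\}\quad\text{with }d\le C\text{ and }|P|\ge c|D| .
\end{equation}

\begin{lemma}\label{width}
$\gw(\mathcal A_K)\le C\sqrt{\log2K}$.
\end{lemma}

\begin{proof}
Take a nonzero $f$ as in \eqref{atom}. For $i\ge0$ put
\[
\tau_i=\frac19-\frac{2^{-i/4}}{18},\qquad B_i=\{|k|\le K:h_R(k)\ge\tau_i\},\qquad B=B_0 .
\]
These sets are symmetric and decreasing, and they contain the support of $f$. They also contain $0$, where $h_R$ is largest.

We first enclose $B$ in a set with a short description. On $B$ we have $|\psi|\le|R+\psi|\le18R$. By Lemma \ref{spectral}(iii), $|\psi|\le18m^2R$ on $B^{(m)}$. Lemma \ref{spectral}(i), applied with $mK$ in place of $K$, gives a constant $C_0$ such that
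\[
|B^{(m)}|\le C_0m^3M\qquad\text{for all }m\ge1 .
\]
Choose $L=2^J$ with $J\ge1$ so that $L/2\le C_0M/|B|<L$. Then $|B^{(L)}|\le L^4|B|=16^J|B|$. Consequently one of the sets $D=B^{(2^l)}$, $0\le l<J$, satisfies $|D+D|\le16|D|$. Note that $B\subset D\subset B^{(L)}$.

Take $P$ as in \eqref{gap}, and take a maximal set $X\subset D$ for which the translates $x+P$, $x\in X$, are disjoint. Then $|X|\le|D^{(5)}|/|P|\le C$, and maximality gives $D\subset X+P-P\subset D^{(9)}$. Thus $Q=(X+P-P)\cap[-K,K]$ satisfies
\[
B\subset Q,\qquad |Q|\le CL^4|B|.
\]
After trivial terms are deleted from \eqref{gap}, $Q$ is specified by at most $C$ integers of modulus at most $4LK$. For given $K$ and $L$, it therefore has at most $(2LK)^C$ possible values.

Next we locate the support of $f$ inside $Q$. For $i\ge1$, apply the sampling to $\nu_R$ with $m_i=2^i\lceil\sqrt L\rceil$, and put
\[
F_i=\{k\in Q:\re\bar Z_{m_i}(k)\ge(\tau_{i-1}+\tau_i)/2\}.
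\]
Since $\tau_i-\tau_{i-1}\ge c2^{-i/4}$, Hoeffding's inequality gives
\[
\E\big(|F_i\setminus B_{i-1}|+|B_i\setminus F_i|\big)\le|Q|\exp(-c2^{i/2}\sqrt L)\le C4^{-i}|B| .
\]
Fix realizations that satisfy these bounds, and let $E_i=F_i\setminus\bigcup_{l<i}F_l$. Then $E_1\subset B\cup(F_1\setminus B_0)$, and for $i\ge2$,
\[
E_i\subset(F_i\setminus B_{i-1})\cup(B_{i-1}\setminus F_{i-1}).
\]
Hence $|E_i|\le C4^{-i}|B|\le C4^{-i}M/L$. For large $i$ the bounds are below one, so $B_i\subset F_i$. The disjoint sets $E_i$ therefore cover the support of $f$, and
\[
f=\sum_{i\ge1}f1_{E_i},\qquad f1_{E_i}\in C2^{-i}L^{-1/2}\mathcal D(E_i).
\]

The set $E_i$ is determined by $Q$ and the first $i$ samples. It thus belongs to a family, depending only on $(K,L,i)$, whose cardinality has logarithm at most $C2^i\sqrt L\log2K$. By \eqref{DE} and Gaussian concentration, the union of the sets $\mathcal D(E)$ over this family has width at most $C2^{i/2}L^{1/4}\sqrt{\log2K}$. All these unions contain zero, so the supremum over $L$ can be bounded by a sum. This gives
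\[
\gw(\mathcal A_K)\le C\sqrt{\log2K}\sum_{L=2,4,\dots}\ \sum_{i\ge1}2^{-i/2}L^{-1/4}\le C\sqrt{\log2K}.\qedhere
\]
\end{proof}

\subsection{Summation over frequencies}

Let $\mathcal G_0=\mathcal{TQ}$ and $\mathcal G_1=\conv\mathcal G_0$. We claim that, for $b\in\{0,1\}$ and all $\delta>0$,
\begin{equation}\label{block}
H(\delta,\mathcal G_b1_{I_K})\le CK^\kappa\Big(\frac{\log^b2K}{K\delta^2}\Big)^{1-\kappa}.
\end{equation}
For $b=0$, cover the $l$th term of \eqref{decomp} to accuracy $\delta2^{-l/4}/7$. This uses Lemma \ref{atoms} with $\gamma=c\delta\sqrt K2^{l/4}$, and the resulting bounds form a geometric series.

For $b=1$, \eqref{decomp} and Lemma \ref{width} show that the width is at most $W=C\sqrt{\log(2K)/K}$, since taking a convex hull does not change the width. If $\delta\ge W/\sqrt K$, Sudakov's inequality gives \eqref{block}. Otherwise, cover the set by $e^{CK}$ balls of radius $W/\sqrt K$, and cover each of these by $(3W/(\delta\sqrt K))^{2K}$ balls of radius $\delta$. This again gives \eqref{block}.

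For small $\epsilon$, put
\[
K_0=\epsilon^{-1}\log^{b/2}(1/\epsilon),\qquad d_K=\max(K/K_0,K_0/K),\qquad\delta_K=\epsilon\,d_K^{-1/16}.
\]
Then $\sum_K\delta_K^2\le C\epsilon^2$, where $K$ runs over the powers of two. Also $\log2K\le Cd_K^{1/8}\log(1/\epsilon)$. Use $\kappa=1/3$ for $K\ge K_0$ and $\kappa=2/3$ otherwise. At $\delta=\delta_K$, the right side of \eqref{block} is at most
\[
CK_0(K/K_0)^{2\kappa-1}d_K^{(1-\kappa)/4}\le CK_0d_K^{-1/6}.
\]
These bounds sum to at most $CK_0$. Since the classes are bounded, it follows that for all $\epsilon>0$,
\begin{equation}\label{upper}
H(\epsilon,\mathcal Q)\le C\epsilon^{-1},\qquad H(\epsilon,\conv\mathcal Q)\le C\epsilon^{-1}\sqrt{\log(e+1/\epsilon)} .
\end{equation}

\subsection{The waiting time}

Let $G$ be a generator on at most $r$ states. Its nonzero eigenvalues satisfy $|\arg\lambda|\ge\pi/2+\pi/r$ (Dmitriev and Dynkin, 1946). For $z\ne0$ with $|\arg z|\le\pi/2+\pi/(2r)$, we therefore have $|z-\lambda|\ge c(|z|+|\lambda|)$ for every eigenvalue, and so $|\det(z-G)|\ge c\det(|z|-G)$. By the matrix-forest theorem, the entries of the adjugate of $z-G$ are polynomials in $z$ with nonnegative coefficients (Chebotarev and Agaev, 2002). Hence
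\[
|((z-G)^{-1})_{ij}|\le C((|z|-G)^{-1})_{ij}\le C/|z| .
\]
Integrating $z^ke^{tz}(z-G)^{-1}$ along the boundary of this sector bounds the entries of $G^ke^{tG}$ by $Ct^{-k}$ for $k=1,2$.

The functions $(\alpha e^{tG})_i$ thus have two uniformly bounded derivatives on $[t_0,t_1]$. Their coefficients in the orthonormal cosine basis $(\phi_m)_{m\ge1}$ are at most $Cm^{-2}$ in modulus. Expand \eqref{scheme} as $1-\eta=\sum_m\phi_m(t)v_m(s)$. The class $\mathcal Q$ is closed under multiplication by constants in $[0,1]$, since initial mass can be placed on an isolated state. Hence $v_m$ is $Cm^{-2}$ times a sum of $r^2$ elements of $\mathcal Q\cup(-\mathcal Q)$. For a convex combination of schemes, $v_m\in Cm^{-2}(\conv\mathcal Q-\conv\mathcal Q)$.

Cover the possible $v_m$ to accuracy $\epsilon m^{-2/3}$. The entropy needed is at most $Cm^{-4/3}$ times the relevant bound in \eqref{upper}, and the total squared error is at most $C\epsilon^2$. Summing over $m$ proves the upper bounds for $\mathcal K_r$ and $\mathcal M_r$.\qed

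\section{Proof of the Lower Bounds in Theorem \ref{entropy}}

\begin{proof}[Proof of Lemma \ref{examples}]
Choose finite mixtures of Erlang variables $T_m$ and $a_m$ that converge in law to $T$ and $a$. Each can be realized as a passage time through finitely many bound states. Take $U=\{1,2\}$ and $G=0$. The cell starts in state 1, binds at rate $m$, and reaches state 2 after a time distributed as $T_m$. From state 2 it binds at rate $\lambda$ and returns after a time distributed as $a_m$.

The probability of state 1 is $e^{-ms}$, which tends to zero in $L_2$. The probability of state 2 has Laplace transform
\[
\frac m{m+z}\,\frac{\E e^{-zT_m}}{z+\lambda(1-\E e^{-za_m})}\longrightarrow\frac{\E e^{-zT}}{z+\lambda(1-e^{-za})},
\]
and the limit is the transform of $v$. These bounded functions therefore converge weakly to $v$ in $L_2[s_0,1]$. They converge in norm because $\mathcal Q$ is relatively compact by \eqref{upper}.
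\end{proof}

With $\lambda=0$, Lemma \ref{examples} provides all nondecreasing $[0,1]$-valued functions. Divide $[s_0,1]$ into $m$ equal intervals, and place a step of height $1/m$ at either the start or the middle of each. The Varshamov--Gilbert lemma gives $e^{cm}$ such staircases at mutual distance at least $c/m$. This proves the lower bounds in (i).

For (ii), let $\mathcal V$ be the convex hull of the functions $v$ of Section \ref{two}. By Lemma \ref{examples}, it suffices to bound the entropy of $\mathcal V$ in $L_2([s_0,1],ds)$ from below.

\medskip\noindent\emph{Random combs.} Let $K$ be large, and put $J=\lfloor\frac14\log K\rfloor$, $\lambda=K\sqrt J$ and $\ell=(1-s_0)/4$. Let $\xi$ be uniform on $[0,1/K]$, and let $\Gamma_m$ be an independent sum of $m+1$ independent exponential variables of rate $\lambda$. Denote the density of $\xi+\Gamma_m$ by $f_m$. It is at most $K$.

For $T=b+\xi$, summing over the successive free periods gives $v(s)=\lambda^{-1}\sum_{m\ge0}f_m(s-b-ma)$. For $T=b+\xi+\Gamma_{J-1}+Ja$ we obtain the same sum over $m\ge J$, which we call $\tilde v$. Thus
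\begin{equation}\label{comb}
g(s):=\frac1K\sum_{m=0}^{J-1}f_m(s-b-ma)=\sqrt J\,(v(s)-\tilde v(s)).
\end{equation}
Draw $b$ uniformly from $[s_0,s_0+\ell]$ and, independently, $a$ uniformly from $[\ell/J,2\ell/J]$.

For $m<J$, the density $f_m$ has mean at most $2\sqrt J/K$ and variance at most $2/K^2$. By Chebyshev's inequality, each shifted density in \eqref{comb} puts mass at least $1/2$ on a subinterval of $[s_0,1]$ of length at most $4/K$. The terms are nonnegative, so
\begin{equation}\label{norm}
\|g\|^2\ge J/(16K).
\end{equation}

\noindent\emph{Overlap of two combs.} Fix $g$, and let $g'$ be a random comb with parameters $(a',b')$. The overlap $\Xi=K\langle g,g'\rangle$ is a sum of $J^2$ terms in $[0,1]$, indexed by pairs $(m,m')$. Call a pair close if $|b+ma-b'-m'a'|\le K^{-7/8}$. For large $K$, any other pair contributes at most
\[
\Pr(\xi+\Gamma_{J-1}>K^{-7/8})\le 2^Je^{1-K^{1/8}}\le J^{-2}.
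\]
Each $m'$ belongs to at most one close pair. Hence $\Xi\le J+1$ always, and $\Xi\le2$ unless there are two close pairs.

For $m_1'\ne m_2'$, the vector $(b'+m_1'a',b'+m_2'a')$ has density at most $J/\ell^2$. Two close pairs therefore occur with probability at most $CJ^5K^{-7/4}$. Also $\E\Xi\le J^2/(\ell K)$, because $\int g\le J/K$ and $\E g'(s)\le J/(\ell K)$. For $0<\tau\le1$ and large $K$, it follows that
\begin{equation}\label{cosh}
\E\cosh(\tau\Xi)\le1+C\tau^2\E\Xi+CJ^5K^{-7/4}e^{J+1}\le1+\frac{C\tau^2J^2+1}K .
\end{equation}

\noindent\emph{Packing.} Put $N=\lfloor K/J\rfloor$ and $Y=\sum_{i=1}^N\varepsilon_ig_i$, with independent random combs $g_i$ and independent uniform signs $\varepsilon_i$. Define $\Psi(y)=\E\cosh(\tau K\langle y,g\rangle)$, where $g$ is a random comb. By independence and \eqref{cosh}, $\E\Psi(Y)\le\exp(C\tau^2J+1)$.

Given the combs, \eqref{norm} yields $\E\|Y\|^2\ge1/32$, and $\E\|Y\|^4\le3(\E\|Y\|^2)^2$. The Paley--Zygmund inequality gives $\Pr(\|Y\|\ge1/8)\ge1/12$. Call a possible value $y$ of $Y$ good if $\|y\|\ge1/8$ and $\Psi(y)\le\exp(C\tau^2J+5)$. By Markov's inequality, $Y$ is good with probability at least $1/24$.

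If $y$ is good and $\|Y-y\|\le1/16$, then $\langle y,Y\rangle\ge1/128$. Consequently
\[
\Pr(\|Y-y\|\le1/16)\le e^{-\tau K/128}\Psi(y)^N\le\exp\{-K(\tau/128-C\tau^2-5/J)\}\le e^{-cK}
\]
for a small fixed $\tau$ and all large $K$. A maximal $1/16$-separated set of good values therefore has at least $e^{cK}/24$ elements.

By \eqref{comb}, $Y/(N\sqrt J)\in\mathcal V-\mathcal V$. This difference set thus contains $e^{cK}/24$ points at mutual distance at least $\sqrt J/(16K)$. Since $H(2\epsilon,\mathcal V-\mathcal V)\le2H(\epsilon,\mathcal V)$, we obtain $H(\epsilon,\mathcal V)\ge cK$ whenever $\epsilon<\sqrt J/(64K)$. Taking $K$ to be a small multiple of $\epsilon^{-1}\sqrt{\log(1/\epsilon)}$ completes the proof.\qed

\section{Proofs of Theorems \ref{minimax} and \ref{calibration}}

\begin{proof}[Proof of Theorem \ref{minimax}]
For $f\in\mathcal N_n$, the variable $(y_i-f(\x_i))^2-(y_i-\eta(\x_i))^2$ is bounded by one in modulus. It has mean $\|f-\eta\|^2$ and variance at most $4\|f-\eta\|^2$. By Bernstein's inequality, with probability at least $1-2e^{-x}$, its sample mean differs from $\|f-\eta\|^2$ by at most
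\[
\tfrac12\|f-\eta\|^2+C(\log|\mathcal N_n|+x)/n
\]
simultaneously for all $f\in\mathcal N_n$. Compare $\hat\eta_n$ with the element of the net nearest to $\eta$, and integrate over $x$. Theorem \ref{entropy} gives $\log|\mathcal N_n|\le Cn\rho_n^2$, so $\E\|\hat\eta_n-\eta\|^2\le C\rho_n^2$.

For the lower bounds we follow Yang and Barron (1999). Let $\mathcal F$ be either $\mathcal M_r$ or the class of nonincreasing $[0,1]$-valued functions of $s$, which lies in $\mathcal K_r$. Both classes are convex and contain the constant $1/2$. The subclass $\mathcal F'=\frac14+\frac12\mathcal F$ takes values in $[1/4,3/4]$, and its entropy has the order found in Appendices B and C.

For a large constant $C_1$ and small $\epsilon$, we therefore have $H(C_1\epsilon,\mathcal F')\le\frac12H(\epsilon,\mathcal F')$. By the pigeonhole principle, some ball of radius $C_1\epsilon$ contains $\exp\{\frac12H(\epsilon,\mathcal F')\}$ elements of $\mathcal F'$ that are $\epsilon$-separated. The Kullback--Leibler divergences between the corresponding laws of the data are at most $Cn\epsilon^2$. Fano's inequality with $\epsilon=c\rho_n$ and small $c$ gives the result.
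\end{proof}

\begin{proof}[Proof of Theorem \ref{calibration}]
Constants may now depend also on $p$, $\Theta$ and $c_0$, and all orders are uniform in $\eta$. Put $\rho_n=n^{-1/3}(\log n)^{1/6}$, $d_i=\hat\eta^{(i)}-\eta$ and $\delta_\theta=\eta-p(\cdot,\theta)$. Direct expansion gives $\hat\Delta=\Delta+S_1+S_2+S_3$, where
\begin{gather*}
S_1(\theta)=\frac2n\sum_ie_i\delta_\theta(\x_i),\qquad
S_2(\theta)=\frac2n\sum_i\big[\langle d_i,\delta_\theta\rangle-d_i(\x_i)\delta_\theta(\x_i)\big],\\
S_3=\frac1n\sum_i\big[\|d_i\|^2-2d_i(\x_i)^2+2e_id_i(\x_i)\big].
\end{gather*}
Consider the sum over each half conditionally on the other half. By Theorem \ref{minimax}, $S_2(\theta^*)$ and $\nabla S_2(\theta^*)$ are $O_p(\rho_nn^{-1/2})$, and $S_3=O_p(\rho_n^2)$.

The first two derivatives of $S_1+S_2$ are, on each half, centered empirical processes over bounded classes that are Lipschitz in $\theta$. Their suprema over $\Theta$ are therefore $O_p(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.7.11 and 2.14.2). Since $S_3$ does not depend on $\theta$,
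\[
c_0|\hat\theta_n-\theta^*|^2\le\Delta(\hat\theta_n)-\Delta(\theta^*)\le O_p(n^{-1/2})|\hat\theta_n-\theta^*| .
\]
Thus $\hat\theta_n-\theta^*=O_p(n^{-1/2})$ and $\hat\Delta(\hat\theta_n)=\hat\Delta(\theta^*)+O_p(n^{-1})$. This proves the second expansion.

With probability tending to one, $\hat\theta_n$ is an interior point, and then
\[
0=\nabla\hat\Delta(\hat\theta_n)=V(\hat\theta_n-\theta^*)+\nabla S_1(\theta^*)+O_p(\rho_nn^{-1/2}).
\]
The eigenvalues of $V$ are at least $2c_0$, and $\nabla S_1(\theta^*)=-\frac2n\sum_ie_i\frac{\partial p}{\partial\theta}(\x_i,\theta^*)$. The first expansion follows.
\end{proof}

\end{document}
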